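# Optimality of the Iterative Bayesian Update among Generic Estimators for Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative Bayesian update (IBU) estimates a distribution from noisy reports, and it is generic: it accepts any obfuscation mechanism. We determine what a generic estimator must lose against one designed for the problem at hand, and we show that the IBU loses no more than that. For every mechanism on $k$ inputs and every measure of error, the IBU with $O((\kappa n^2+n)\log k)$ reports is within a factor 2 of the minimax error for $n$ reports. Here $\kappa\le(e^\epsilon-1)^2/e^\epsilon$ under $\epsilon$-local differential privacy. This number of reports is optimal, up to a universal constant, among estimators that are not told the measure of error. Our main result concerns efficient estimators, with the error fixed to be the earth mover's distance on a line or a grid, or the Euclidean distance. A polynomial-time generic estimator that needed only $n^{2-\gamma}$ reports would refute the planted clique conjecture.

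## I. Introduction

In the local privacy model, users obfuscate their own data, and a collector estimates the original distribution from their reports. The mechanisms may be chosen by the users, so the collector needs a *generic* estimator, which takes the mechanisms as part of its input. The two in common use are matrix inversion (INV) [4] and the iterative Bayesian update (IBU) [3].

ElSalamouny and Palamidessi [1] extended the IBU to users with different mechanisms and studied its convergence to a maximum likelihood estimator (MLE). In their experiments it was far more precise than INV on some mechanisms and comparable on the others. They later proved its consistency for mechanisms that identify the distribution [2]. Two questions remain. What does the IBU guarantee on a finite dataset, for an arbitrary mechanism? And could a third generic estimator improve on it, as it improves on INV?

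No absolute error bound can hold for all mechanisms, since some reveal nothing. We therefore compare with the *minimax error* $R_n$. This is the least error achievable from $n$ reports by an estimator tailored to the mechanism and to the measure of error, with unlimited computation. We ask how many reports a generic estimator needs in order to match $R_n$. The answer is about $n^2$, and the IBU achieves it.

The computational part of this answer is the least expected. The parameter space is a simplex, the log-likelihood is concave, the error is a standard norm, and the mechanism is an explicit matrix. For a single linear function of the distribution, convex programming gives a nearly minimax estimator in this setting [5]. We show that, under the planted clique conjecture, nothing similar is possible for the distribution itself.

### A. Contributions

- We prove a finite-sample guarantee for the IBU in the model of [1]. It holds for all measures of error at once, and it needs neither invertible mechanisms nor a unique MLE (Theorems 1 and 2).
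- We show that INV has no such guarantee with any number of reports (Proposition 1).
- We show that our bound on the number of reports is optimal in $n$, $k$ and $\epsilon$ together, among estimators that are not told the measure of error (Theorem 3).
- We show that, under the planted clique conjecture, the exponent 2 is optimal among all polynomial-time generic estimators, for the earth mover's distance and for the Euclidean distance (Theorem 4).

### B. Structure of the paper

Section II fixes the model, and Section III gives the counterexample for INV. Section IV states the guarantees for the IBU. Sections V and VI give the two lower bounds. Section VII discusses related work and Section VIII concludes. All proofs are in the appendix.

## II. Preliminaries

### A. Local privacy model

Let $\mathcal X$ be a set of $k\ge2$ inputs and $\mathcal C$ the set of distributions on it. A mechanism is a finite stochastic matrix $A=[a_{xz}]$ with rows indexed by $\mathcal X$ and no zero column. It is $\epsilon$-LDP (locally differentially private) if $a_{xz}\le e^\epsilon a_{x'z}$ for all $x,x',z$. Logarithms are natural.

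There are $N$ users, whose inputs are drawn independently from $\theta\in\mathcal C$. User $i$ applies a known mechanism $A^i$ and reports $z^i$. Several mechanisms applied to one input, as allowed in [1], count as a single mechanism with a vector output. Put $g_{xi}=a^i_{xz^i}$. The log-likelihood is
$$L(\phi)=\sum_{i=1}^N\log\langle\phi,g_i\rangle,\qquad \langle\phi,g_i\rangle=\sum_x\phi_xg_{xi}.$$

The *pooled mechanism* $A=\frac1N[A^1|\cdots|A^N]$ picks $i$ uniformly, applies $A^i$, and reports $i$ with the result. If all users have the same mechanism, $A$ is equivalent to it. We write
$$d_H^2(\theta,\phi)=\sum_z\Big(\sqrt{(\theta A)_z}-\sqrt{(\phi A)_z}\Big)^2 .$$

### B. The IBU and INV

We start the IBU at the uniform distribution $\theta^0$. Its update is
$$\theta^{t+1}_x=\frac1N\sum_{i=1}^N\frac{\theta^t_x\,g_{xi}}{\langle\theta^t,g_i\rangle}.$$
It is an Expectation-Maximization algorithm, so $L(\theta^t)$ is nondecreasing.

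INV applies when all users share an invertible $A$. It computes $v=qA^{-1}$ from the empirical distribution $q$ of the reports. INV-N then normalizes the positive part of $v$, while INV-P takes the Euclidean projection of $v$ on $\mathcal C$.

### C. Minimax error

A *distance* is any measurable pseudometric $\rho$ on $\mathcal C$. Examples are total variation, the Euclidean distance, the earth mover's distance (EMD), and the error $\rho_S(\theta,\phi)=|\theta(S)-\phi(S)|$ on the probability of a set $S$.

**Definition 1 (Minimax error).** $R_n(A,\rho)$ is the infimum of the $r$ for which some randomized estimator $\hat\theta$, given $n$ independent reports from $\theta A$, satisfies $P(\rho(\hat\theta,\theta)\le r)\ge2/3$ for every $\theta\in\mathcal C$.

### D. Contrast of a mechanism

**Definition 2 (Contrast).** Let $\overline a_z$ and $\underline a_z$ be the largest and smallest entries of column $z$. The contrast of $A$ is
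$$\kappa(A)=\sum_z\frac{(\overline a_z-\underline a_z)^2}{\overline a_z}.$$

The contrast of the pooled mechanism is the average of the $\kappa(A^i)$. The contrast is at most the multiplicative Bayes capacity $\sum_z\overline a_z$ [8]. For instance, it is below 6 for the truncated geometric mechanism with $k=100$ and $\epsilon=0.1$ used in [1]. For an $\epsilon$-LDP mechanism we have $\underline a_z\ge e^{-\epsilon}\overline a_z$ and $\sum_z\overline a_z\le e^\epsilon$, so
$$\kappa(A)\le\kappa_\epsilon:=(e^\epsilon-1)^2/e^\epsilon .$$

## III. Revisiting the comparison of IBU and INV

A mechanism may reveal one feature of $\theta$ well and another poorly. INV lets the noise in the second destroy the first. For $0<\xi\le1/8$, consider the invertible $(\log2)$-LDP mechanism
$$A_\xi=\begin{bmatrix}1/2&1/4&1/4\\1/4&3/8+\xi&3/8-\xi\\1/4&3/8-\xi&3/8+\xi\end{bmatrix}.$$

**Proposition 1.** *For all $\xi$ we have $R_n(A_\xi,\rho_{\{1\}})\le\sqrt{12/n}$. However, for every $N$ there is a $\xi$ such that, on $N$ reports from $\theta=(1,0,0)$, both INV-N and INV-P have $\rho_{\{1\}}$-error at least $0.9$ with probability at least $1/2$.*

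Thus no number of reports depending only on $n$, $k$ and $\epsilon$ makes INV competitive.

## IV. Precision of the IBU on finite data

### A. Distributions with high likelihood

We replace a candidate distribution $\phi$ by the average of $m$ inputs sampled from it, so that only $k^m$ candidates remain. Sampling lowers the expected log-likelihood, possibly to $-\infty$. The following lemma shows that a small offset repairs the whole loss.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be i.i.d. in $[a,b]$, with $a\ge0$ and mean $\mu>0$. Let $\zeta=2(b-a)^2/b$. Then*
$$\mathbf E\log\frac{Y_1+\dots+Y_m+\zeta}{m}\ge\log\mu .$$

Summed over the columns of a mechanism, these offsets equal twice its contrast. This gives the next result.

**Theorem 1.** *Let $\kappa$ be the contrast of the pooled mechanism, $m\ge1$ an integer and $0<\beta<1$. With probability at least $1-\beta$, every $\phi\in\mathcal C$ satisfies*
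$$d_H^2(\theta,\phi)\le\frac{2\,(L(\theta)-L(\phi))}{N}+\frac{8\kappa}{m}+\frac{4\,(m\log k+\log(1/\beta))}{N}.$$

Taking $m=\lfloor\sqrt{2\kappa N/\log k}\rfloor+1$ shows that every MLE $\hat\theta$ satisfies
$$d_H^2(\theta,\hat\theta)\le12\sqrt{\kappa\log k/N}+4\log(k/\beta)/N .$$

### B. Comparison with the best estimator

**Theorem 2 (Quadratically many reports suffice).** *Let $A$ be the pooled mechanism and $\kappa$ its contrast. Suppose that*
$$N\ge80\,n\,\big(320\,\kappa\,n\log k+\log(k/\beta)\big).$$
*Then with probability at least $1-\beta$, for all $t\ge80\,n\log k$ and all distances $\rho$,*
$$\rho(\theta^t,\theta)\le2R_n(A,\rho).$$

When the mechanism does not identify $\theta$, the IBU may converge to a wrong distribution [1]. Theorem 2 shows that the output is still accurate in every feature that can be estimated from $n$ reports.

Running $t=N$ iterations always suffices, so the IBU need not know $n$, and it uses $O(kN^2)$ arithmetic operations. The proof uses only that the output is within $N/(80n)$ of the maximum log-likelihood. It therefore also covers finite-precision maximizers.

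## V. Estimators that do not know the distance

The IBU outputs one distribution, which can afterwards be used for any purpose. For such estimators Theorem 2 is tight, already for a standard mechanism and the distances $\rho_S$.

The *optimized unary encoding* [9] is an $\epsilon$-LDP variant of RAPPOR. On input $x$ it reports $k$ independent bits. Bit $x$ is 1 with probability $1/2$, and each other bit is 1 with probability $1/(e^\epsilon+1)$.

**Theorem 3.** *Let $A$ be the optimized unary encoding with any $\epsilon>0$. Let $F\ge1$, $\min(1,\kappa_\epsilon)\,n\ge200F^2$ and $k\ge(\kappa_\epsilon n)^3$. Suppose that an estimator $\hat\theta\in\mathcal C$ based on $N$ reports satisfies*
$$P\big(\rho_S(\hat\theta,\theta)\le F\,R_n(A,\rho_S)\big)\ge2/3$$
*for each $\theta$ and each $S\subseteq\mathcal X$. Then*
$$N\ge\frac{\kappa_\epsilon\,n^2\log k}{240000\,F^4}.$$

For $F=2$ this matches Theorem 2 up to a universal constant. No limit on computation is assumed.

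## VI. Estimators that run in polynomial time

We now fix the distance in advance. With unlimited time, $n$ reports then suffice by definition, so any obstacle must be computational.

### A. The planted clique problem

In the *null case*, a graph on $K$ vertices contains each edge independently with probability $1/2$. In the *planted case*, a uniformly random set of $\omega$ vertices is then made into a clique. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

Polynomial-time tests are known when $\omega$ is of order $\sqrt K$ [10]. The *planted clique conjecture* (see [11]–[13]) states that for every $c\in(0,1/2)$ and $\omega=\lceil K^{1/2-c}\rceil$, all randomized polynomial-time tests have advantage $o(1)$.

### B. Hardness of generic estimation

**Theorem 4 (Quadratically many reports are necessary).** *Let $\rho$ be the EMD on the grids $\mathcal X=\{1,\dots,w\}^D$ of a fixed dimension $D\ge1$, or the Euclidean distance, in which case put $D=1$. Let $0<\gamma\le1$, $c=\gamma/(1200D)$ and $\nu=c/(5D)$.*

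*Suppose that a randomized polynomial-time algorithm is given $n$, the rational matrix of a $(\log3)$-LDP mechanism $A$, and $\lceil k^\nu n^{2-\gamma}\rceil$ reports from $\theta A$. Suppose that for all large $k$, and all $n$, $A$ and $\theta$, its output satisfies*
$$P\big(\rho(\hat\theta,\theta)\le k^\nu R_n(A,\rho)\big)\ge2/3 .$$
*Then a planted clique of size $\lceil K^{1/2-c}\rceil$ can be detected in randomized polynomial time with advantage $1/3-o(1)$.*

Say that a generic estimator *has exponent $a$* for $\rho$ if, on all $(\log3)$-LDP mechanisms, any $N\ge n^a\,\mathrm{polylog}(k)$ reports give error at most $\mathrm{polylog}(k)\,R_n(A,\rho)$ with probability at least $2/3$. Theorems 2 and 4 give the following.

**Corollary 1.** *The IBU has exponent 2 for every distance. Under the planted clique conjecture, no polynomial-time generic estimator has a smaller exponent for the EMD on a line or a planar grid, or for the Euclidean distance.*

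### C. Idea of the reduction

The inputs of the mechanism include the pairs of vertices in a product $V_1\times V_2$. The clique marks a set $S$ of $s$ such pairs. Reports based on random signs estimate the probability of a known set of size $s$ from about $s$ users, but locating an unknown one takes about $s^2$. Slightly fewer than $s^2$ reports can be manufactured from the edges between $V_1$ and $V_2$.

The difficulty is to make a fixed distance sensitive to the mass on $S$, without knowing $S$, while keeping the minimax error small over the whole simplex. We let the mechanism measure two layers of linear constraints. The first ties the pairs to auxiliary inputs indexed by a third set of vertices. The second converts the Euclidean norm of the auxiliary masses into displacements on the grid. Mass on $S$ moves many auxiliary inputs at once, and a counting argument on forests shows that nothing hard to estimate can do the same.

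Someone who knows the clique can estimate from $n$ reports by linear programming. The clique thus acts as a trapdoor to the statistical utility of the mechanism.

## VII. Related work

Besides [1] and [2], recent work on the IBU includes the study of the MLE for randomized response [26]. We know of no earlier finite-sample comparison of the IBU with the minimax error that holds for all mechanisms.

Estimating $\theta$ is estimating the weights of a mixture. Rakhlin, Panchenko and Mukherjee [14] and Dalalyan and Sebbar [15] obtain the rate $\sqrt{\log k/N}$ for the MLE when the densities are bounded above and below. Their results are in Kullback–Leibler divergence and allow misspecification, which ours do not. For an $\epsilon$-LDP mechanism, the bound on the constant in [15] is of order $e^{3\epsilon}$. Theorem 1 has $\sqrt{\kappa_\epsilon}$ in its place, and it allows zero entries and different mechanisms. Compton et al. [16] treat unrestricted densities, for which the worst-case rates grow at least linearly in $k$.

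The sampling step in Theorem 1 is Maurey's, used for mixtures by Li and Barron [17]. The exponential inequality is standard [18], and the first case of Lemma 1 adapts the usual analysis of add-one smoothing. The step from Theorem 1 to Theorem 2 is Le Cam's two-point argument, as in [19]. Acharya et al. [20] showed that a single likelihood-based estimate can compete with tailored estimators, for symmetric properties of directly observed data. Theorem 3 rests on the $s^2\log k$ cost of finding a sparse distribution, known from [21].

Likelihood maximization over a convex set can be far from minimax [25]. Efficient, nearly minimax alternatives exist under structural assumptions [5]–[7]. The closest result to Theorem 4 is Neykov's [7, Appendix G]. It constructs a convex body over which nearly minimax Gaussian mean estimation is hard, assuming a low-degree conjecture. In Theorem 4 the parameter set and the distance are fixed and standard, only the mechanism varies, and the resulting exponent is matched by an algorithm.

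Reductions from planted clique to estimation go back to Berthet and Rigollet [11]. Our conversion of edges into biased signs follows [12] and [13]. The random-sign and Hadamard reports are standard [24].

## VIII. Conclusion

We have shown that the IBU matches every estimator, on every mechanism, at a quadratic cost in reports. The cost is unavoidable for estimators that do not know the distance. Under the planted clique conjecture it is also unavoidable for efficient generic estimators that do.

These lower bounds concern large alphabets and the worst case over mechanisms. They do not say that the IBU is the best estimator for each particular mechanism. Theorem 4 does not cover total variation. A natural next step is to find the classes of mechanisms on which efficient generic estimators have a smaller exponent.

## References

[1] E. ElSalamouny, C. Palamidessi. Full convergence of the iterative Bayesian update and applications to mechanisms for privacy protection. arXiv:1909.02961, 2019.

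[2] E. ElSalamouny, C. Palamidessi. On the consistency and performance of the iterative Bayesian update. *IEEE Trans. Dependable Secure Comput.*, 2026. arXiv:2508.09980.

[3] D. Agrawal, C. Aggarwal. On the design and quantification of privacy preserving data mining algorithms. *PODS*, 2001.

[4] P. Kairouz, K. Bonawitz, D. Ramage. Discrete distribution estimation under local privacy. *ICML*, 2016.

[5] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

[6] A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.

[7] M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

[8] C. Braun, K. Chatzikokolakis, C. Palamidessi. Quantitative notions of leakage for one-try attacks. *MFPS*, 2009.

[9] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

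[10] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Struct. Algorithms*, 1998.

[11] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[12] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[13] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[14] A. Rakhlin, D. Panchenko, S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM Probab. Stat.*, 2005.

[15] A. Dalalyan, M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.

[16] S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

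[17] J. Li, A. Barron. Mixture density estimation. *NIPS*, 1999.

[18] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.

[19] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

[20] J. Acharya, H. Das, A. Orlitsky, A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.

[21] J. Acharya, P. Kairouz, Y. Liu, Z. Sun. Estimating sparse discrete distributions under privacy and communication constraints. *ALT*, 2021.

[22] I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, 1984.

[23] R. Zhao. Non-asymptotic convergence analysis of the multiplicative gradient algorithm for the log-optimal investment problems. Preprint, 2021.

[24] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015. J. Acharya, Z. Sun, H. Zhang. Hadamard response. *AISTATS*, 2019.

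[25] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[26] C. Pinzón, E. ElSalamouny, L. Massot, A. Miller, H. Arcolezi, C. Palamidessi. Estimating the true distribution of data collected with randomized response. arXiv:2601.08603.

## Appendix

### A. The likelihood after $t$ iterations

The following bound is known [22], [23]. We include the short proof.

**Lemma 2.** *For $t\ge1$ we have $\max L-L(\theta^t)\le N\log k/t$.*

*Proof.* Let $\hat\theta$ be an MLE. For $x$ in its support, first-order optimality says that the weights $g_{xi}/(N\langle\hat\theta,g_i\rangle)$ sum to 1 over $i$. Jensen's inequality gives
$$D_{KL}(\hat\theta\|\theta^j)-D_{KL}(\hat\theta\|\theta^{j+1})=\sum_x\hat\theta_x\log\sum_i\frac{g_{xi}}{N\langle\hat\theta,g_i\rangle}\,\frac{\langle\hat\theta,g_i\rangle}{\langle\theta^j,g_i\rangle}\ \ge\ \frac{L(\hat\theta)-L(\theta^j)}N .$$
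Sum over $j<t$, and use $D_{KL}(\hat\theta\|\theta^0)\le\log k$ and the monotonicity of $L(\theta^j)$. ∎

### B. The mechanisms of the reduction

Let $\gamma,c,D$ be as in Theorem 4, and consider a graph on $K$ vertices. All asymptotics are for $K\to\infty$. Put
$$\lambda=\lceil K^c\rceil,\qquad\omega=\lceil K^{1/2-c}\rceil,\qquad\Lambda=\lambda^{23},\qquad d=\Lambda^5,$$
$$B=\Lambda^6,\qquad\delta=B^{-(D+1)},\qquad n=K\lambda/\delta^2 .$$
Then $\omega\sim\sqrt K/\lambda$, and $1/\delta\le K^{1/4}$ for large $K$.

**Types.** Fix disjoint vertex sets $U,V_1,V_2$ with $|U|=\lceil\lambda^{21}\sqrt K\rceil$ and $|V_1|=|V_2|=\lfloor K/3\rfloor$. Let $E=V_1\times V_2$. For $j\in U$ and $x\in V_1\cup V_2$, let $\chi_j(x)=1$ if $j$ and $x$ are adjacent, and $\chi_j(x)=-1$ otherwise. Define $W\in\{\pm1\}^{U\times E}$ by
$$W_{j,(x,x')}=\chi_j(x)\chi_j(x').$$
Draw $H\in\{\pm1\}^{d\times U}$ uniformly. The set of *types* is
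$$\mathcal Y=E\ \cup\ \{j^+,j^-:j\in U\}\ \cup\ \{y_l,y'_l:1\le l\le d\}\ \cup\ \{\bot\}.$$

**Inputs.** Every input has a type. The types $y_l$ and $y'_l$ have one input each, with the same name. Let $\pi:\mathcal X\to\mathcal X$ send each $y_l$ to $y'_l$ and fix all other inputs. The set $\mathcal X$, a map $\sigma$ on it, and a unit of error $\eta$ depend on the distance.

- *EMD.* Rescale the grid to $\mathcal X=\{1/w,\dots,1\}^D$ with $w=BK^2$, and cut it into $B^D$ equal cubes. The first coordinates of $y'_l$ and $y_l$ are $(l-1)/d+1/w$ and $l/d$, and their other coordinates are $1/w$. Each other type gets one designated point in the cube of $y'_1$. The remaining points have type $\bot$. A distribution on $\mathcal Y$ is placed on the designated points. Let $\sigma(x)$ be the cube containing $\pi(x)$, and let $\eta=1/B$.
- *Euclidean distance.* Each other type has $K^3$ inputs. A distribution on $\mathcal Y$ is spread evenly over the inputs of each type. Let $\sigma=\pi$ and $\eta=1/(\Lambda\sqrt d)$.

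In both cases $k\le K^{5D}$, so $k^\nu\le\lambda$.

For a signed measure $h$ on $\mathcal X$, let $h(y)$ be its mass on type $y$, and let $\sigma h$ and $\pi h$ be its images. Write
$$(Wh)_j=\sum_{e\in E}W_{je}h(e),\qquad v(h)_j=h(j^+)-h(j^-),\qquad u(h)_l=h(y_l).$$

**The mechanism.** A list of functions $f:\mathcal X\to[-1,1]$ defines a $(\log3)$-LDP mechanism. On input $x$, it picks $f$ uniformly from the list. It reports the position of $f$ and a sign $b$, drawn with probability $\frac12(1+bf(x)/2)$. Our mechanism $A$ picks one of the following three lists uniformly, names it, and uses it in this way.

1. *Hashes.* There are $M=K^5$ functions of the type. Their values on $E$ are independent uniform signs, and they are 0 elsewhere.
2. *Constraints.* These are the coefficient vectors of the $|U|+d$ linear forms
$$h\mapsto(Wh)_j/\Lambda-v(h)_j,\qquad h\mapsto(Hv(h))_l/d-u(h)_l.\tag{1}$$
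3. *Positions.* Identify the values of $\sigma$ with distinct columns of the smallest Sylvester–Hadamard matrix that has enough columns. Each row gives the function that maps $x$ to the entry of that row in column $\sigma(x)$.

The matrix $A$ is rational, $(\log 3)$-LDP, and of size polynomial in $K$.

**Two distributions.** Let $\Omega$ be the planted clique, with $\Omega=\emptyset$ in the null case. Put
$$T=\Omega\cap U,\qquad S_i=\Omega\cap V_i,\qquad S=S_1\times S_2,\qquad s=|S|\le\omega^2/4 .$$
In the planted case, $|T|\sim\lambda^{20}$ and $s\sim\omega^2/9$ with probability $1-o(1)$. We condition on such an $\Omega$ throughout.

Let $\phi$ give mass $1/(4d)$ to each $y_l$ and each $y_l'$, and mass $1/2$ to $\bot$. In the planted case let
$$v^*=W\mathbf 1_S/(\omega^2\Lambda),\qquad u^*=Hv^*/d .$$
Define $\phi^*$ by giving mass

- $\omega^{-2}$ to each $e\in S$, and 0 to the rest of $E$;
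- $\max(\pm v_j^*,0)$ to $j^\pm$;
- $1/(4d)+u^*_l$ to $y_l$, and $1/(4d)-u_l^*$ to $y'_l$;
- the remainder to $\bot$.

This is a distribution whenever $\|v^*\|_1\le1/4$. All the forms (1) vanish on $\phi^*-\phi$.

### C. Proofs

**Proof of Proposition 1.** The estimator $4q_1-1$ of $\theta_1$ is unbiased, with variance at most $4/n$. Clip it to $[0,1]$ and apply Chebyshev's inequality to get the first claim.

The vector $v=qA_\xi^{-1}$ satisfies
$$v_1=4q_1-1,\qquad v_2+v_3=1-v_1,\qquad v_2-v_3=(q_2-q_3)/(2\xi).$$
Under $\theta=(1,0,0)$ each value of the last report has probability at most $1/2$. Hence $|q_2-q_3|\ge1/N$ with probability at least $1/2$. On this event $\max(v_2,v_3)\to\infty$ uniformly as $\xi\to0$, while $v_1\le3$. Both post-processings then give input 1 a probability that tends to 0. ∎

**Proof of Lemma 1.** Let $Z=(Y_1+\dots+Y_m+\zeta)/m$. By Jensen's inequality it suffices to show $\mathbf E[\mu/Z]\le1$.

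If $b\ge8a$, then $\zeta\ge b$. Let $Y_0$ be a further independent copy, and read $0/0$ as 0. By exchangeability,
$$\mathbf E\frac\mu Z=\mathbf E\frac{mY_0}{Y_1+\dots+Y_m+\zeta}\le m\,\mathbf E\frac{Y_0}{Y_0+\dots+Y_m}\le\frac m{m+1}.$$

If $b<8a$, put $\tau=\zeta/m$ and $\mu'=\mathbf EZ=\mu+\tau$. We have $Z\ge a>0$ and $\operatorname{Var}Z\le(b-a)^2/(4m)\le a\tau$. Take expectations in the identity
$$\frac1Z=\frac1{\mu'}-\frac{Z-\mu'}{\mu'^2}+\frac{(Z-\mu')^2}{\mu'^2Z}.$$
This gives $\mathbf E[1/Z]\le(\mu+2\tau)/(\mu+\tau)^2\le1/\mu$. ∎

**Proof of Theorem 1.** Write $p^i_\phi=\phi A^i$ and $\zeta^i_z=2(\overline a^i_z-\underline a^i_z)^2/\overline a^i_z$. For $\mathbf x\in\mathcal X^m$ define the positive numbers
$$q^i_{\mathbf x}(z)=\frac1m\Big(\zeta^i_z+\sum_{j=1}^ma^i_{x_jz}\Big),\qquad s^i_{\mathbf x}=\sum_z\sqrt{q^i_{\mathbf x}(z)\,p^i_\theta(z)} .$$
The reports are independent, so $\prod_i\sqrt{q^i_{\mathbf x}(z^i)/p^i_\theta(z^i)}$ has expectation $\prod_is^i_{\mathbf x}$. Let $\ell=m\log k+\log(1/\beta)$. We use Markov's inequality, a union bound and $\log s\le s-1$. With probability at least $1-\beta$,
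$$\frac12\sum_i\log\frac{q^i_{\mathbf x}(z^i)}{p^i_\theta(z^i)}\le\sum_i(s^i_{\mathbf x}-1)+\ell\qquad\text{for all }\mathbf x.\tag{2}$$

Assume (2), and fix $\phi$ with $L(\phi)>-\infty$. Average (2) over $x_1,\dots,x_m$ drawn independently from $\phi$. By Lemma 1, the left side averages to at least $(L(\phi)-L(\theta))/2$.

The average of $q^i_{\mathbf x}$ is $q^i=p^i_\phi+\zeta^i/m$, which has total mass $1+2\kappa(A^i)/m$. By concavity of the square root, the average of $2(s^i_{\mathbf x}-1)$ is at most
$$2\sum_z\sqrt{q^i(z)p^i_\theta(z)}-2=\frac{2\kappa(A^i)}m-\Big\|\sqrt{q^i}-\sqrt{p^i_\theta}\Big\|_2^2 .$$
Therefore
$$\frac1N\sum_i\Big\|\sqrt{q^i}-\sqrt{p^i_\theta}\Big\|_2^2\le\frac{L(\theta)-L(\phi)}N+\frac{2\kappa}m+\frac{2\ell}N .$$
Since $(\sqrt{a+b}-\sqrt a)^2\le b$, we also have
$$\frac1N\sum_i\Big\|\sqrt{q^i}-\sqrt{p^i_\phi}\Big\|_2^2\le\frac{2\kappa}m .$$
Finally, $d_H^2(\theta,\phi)$ is at most twice the sum of the left sides of the last two displays. ∎

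**Proof of Theorem 2.** Apply Theorem 1 with $m=\lfloor320\kappa n\rfloor+1$ and $\phi=\theta^t$, and use Lemma 2. We obtain
$$d_H^2(\theta,\theta^t)\le\frac1{40n}+\frac1{40n}+\frac1{20n}=\frac1{10n}.$$

Now let $\phi$ be any distribution with $d_H^2(\theta,\phi)\le1/(10n)$. The total variation between $n$ reports from $\theta A$ and $n$ reports from $\phi A$ is at most
$$\sqrt{1-(1-d_H^2/2)^{2n}}\le\sqrt{n\,d_H^2}<1/3 .$$
Let $\hat\theta$ achieve error $r$ in Definition 1. Under $\theta$, the event $\rho(\hat\theta,\theta)\le r$ has probability at least $2/3$, and the event $\rho(\hat\theta,\phi)\le r$ has probability above $1/3$. The two events intersect, so $\rho(\theta,\phi)\le2r$. ∎

**Proof of Theorem 3.** Write $\kappa=\kappa_\epsilon$ and $p=1/(e^\epsilon+1)$. Then
$$\frac{(1/2-p)^2}{p(1-p)}=\frac\kappa4,\qquad\frac1{(1/2-p)^2}=4+\frac{16}\kappa .$$
Let $s=\lfloor\kappa n/(200F^2)\rfloor$. Then $s\ge1$ and $s\ge\kappa n/(400F^2)$.

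For $|S|=s$, one report $z$ gives the unbiased estimate $(\sum_{x\in S}z_x-sp)/(1/2-p)$ of $\theta(S)$. Conditioning on the input bounds its variance by
$$\frac{sp(1-p)+1/4}{(1/2-p)^2}+\frac14\le\frac{8s}\kappa+2 .$$
Chebyshev's inequality gives $R_n(A,\rho_S)^2\le3(8s/\kappa+2)/n\le1/(4F^2)$. So when $\theta$ is uniform on $S$, the hypothesis yields $\mathbf E\,\hat\theta(S)\ge1/3$.

Let $\ell$ be the likelihood ratio of Bernoulli$(1/2)$ to Bernoulli$(p)$. It is at least $1/2$, and under Bernoulli$(p)$ it has mean 1 and variance $\kappa/4$. Relative to $k$ independent Bernoulli$(p)$ bits, the law $P_S$ of a report from the uniform distribution on $S$ has density $\frac1s\sum_{x\in S}\ell(z_x)$.

Fix $S'$ of size $s-1$, and let $Q$ have density $\frac1s(1+\sum_{x\in S'}\ell(z_x))\ge\frac12$. For $x\notin S'$ we get $\chi^2(P_{S'\cup\{x\}}\|Q)\le\kappa/(2s^2)$. By Cauchy–Schwarz, with $N$ reports,
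$$\mathbf E_{S'\cup\{x\}}\hat\theta_x\le e^{N\kappa/(4s^2)}\big(\mathbf E_Q\hat\theta_x^2\big)^{1/2}.$$
Average over $x\notin S'$, using $\sum_x\hat\theta_x^2\le1$, and then over $S'$. This gives
$$\frac1{3s}\le\frac{e^{N\kappa/(4s^2)}}{\sqrt{k-s+1}} .$$
Since $k\ge(200s)^3$, we have $(k-s+1)/(9s^2)\ge k^{1/3}$. Hence $N\ge2s^2\log k/(3\kappa)$, which gives the claim. ∎

The rest of the appendix proves Theorem 4, in the notation of Appendix B.

**Lemma 3 (What the distance measures).** *Let $h=\theta-\theta'$ for two distributions with $\|\sigma h\|_\infty\le\delta$, and let $u=u(h)$. For the EMD,*
$$\big|\rho(\theta,\theta')-(1/d-1/w)\|u\|_1\big|\le3\sqrt D\,\eta .$$
*For the Euclidean distance and large $K$,*
$$\|u\|_2\le\rho(\theta,\theta')\le2\|u\|_2+\eta .$$

*Proof.* The EMD is a norm of $h$. The measure $h-\pi h$ has mass $u_l$ at $y_l$ and $-u_l$ at $y_l'$. These pairs bound disjoint segments of one line, so its norm is $(1/d-1/w)\|u\|_1$.

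It remains to bound the norm of $\pi h$. Moving its mass to one point of each cube costs at most $2\sqrt D/B$. The result has $\ell_1$ norm at most $B^D\delta=1/B$, and so its EMD norm is at most $\sqrt D/B$.

In the Euclidean case, $h(y'_l)$ is within $\delta$ of $-u_l$. The inputs other than the $y_l$ and $y'_l$ contribute at most $\delta\|h\|_1\le2\delta$ to $\|h\|_2^2$. Finally, $\sqrt d\,\delta+\sqrt{2\delta}\le\eta$. ∎

**Lemma 4 (Separation).** *In the planted case, with probability $1-o(1)$, $\phi^*$ is a distribution and $\rho(\phi^*,\phi)\ge\lambda^{10}\eta/50$.*

*Proof.* For $j\in T$ we have $(W\mathbf 1_S)_j=s$. For $j\notin T$, it is a product of two independent sums of uniform signs, with second moment $s$. Hence
$$\mathbf E\|v^*\|_1\le\frac{|T|s+|U|\sqrt s}{\omega^2\Lambda}=O(\lambda^{22}/\Lambda)=o(1).$$
So $\phi^*$ is a distribution with probability $1-o(1)$.

The rows in $T$ give $\|v^*\|_2\ge\lambda^{10}/(10\Lambda)$. Given $v^*$, the norm $\|u^*\|_1$ is the average of the $d$ independent variables $|(Hv^*)_l|$. Each has variance at most $\|v^*\|_2^2$, and mean at least $\|v^*\|_2/\sqrt3$ by Khintchine's inequality. By Chebyshev's inequality, $\|u^*\|_1\ge\lambda^{10}/(20\Lambda)$ with probability $1-o(1)$.

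For the EMD we have $\sigma(\phi^*-\phi)=0$. In the Euclidean case its entries are at most $K^{-3}\le\delta$ in absolute value. Apply Lemma 3, using $1/d-1/w\ge1/(2d)$ in the first case and $\|u^*\|_2\ge\|u^*\|_1/\sqrt d$ in the second. ∎

**Lemma 5 (Small minimax error).** *In both the null and the planted case, with probability $1-o(1)$ over $A$, we have $R_n(A,\rho)\le13\lambda^8\eta$.*

*Proof.* Regard $E$ as the edge set of a complete bipartite graph, and contract $S_1\cup S_2$ to a single vertex $*$. This partitions $E$ into *cells*: the set $S$, the sets $S_1\times\{x'\}$ and $\{x\}\times S_2$ with $x,x'\notin\Omega$, and the remaining singletons. The cells other than $S$ are the edges of a simple graph. Call the cells and all singletons of $E$ *test sets*. Each has at most $K$ elements.

*Step 1: properties of the random construction.* Put $r=\lambda^{16}$ and $\alpha=\lambda^{-7}$. The following hold with probability $1-o(1)$.

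- (a) For $e\ne e'$ in $E$, the average of $f(e)f(e')$ over the hashes has absolute value at most $K^{-2}$.
- (b) The off-diagonal entries of $H^\top H/d$ have absolute value at most $\Lambda^{-2}$.
- (c) Let $J$ be any set of $r$ vertices contained in $T$ or in $U\setminus T$, and let $\xi\in\{\pm1\}^J$. Put $\psi(e)=\frac1r\sum_{j\in J}\xi_jW_{je}$. Then $\{e:|\psi(e)|>\alpha\}$ is a disjoint union of at most $r^2$ test sets, and $\psi$ is constant on each of them.

Properties (a) and (b) follow from Hoeffding's inequality and a union bound.

For (c), first let $J\subseteq U\setminus T$, and fix a forest of $r$ edges in $E$. Root its trees. Each edge has its own child endpoint, whose signs $\chi_j$ are independent of those of earlier vertices. So the $W_{je}$, for $j\in J$ and $e$ in the forest, are independent uniform signs. The probability that $|\psi|>\alpha$ on the whole forest is therefore at most $(2e^{-\alpha^2r/2})^r=(2e^{-\lambda^2/2})^r$.

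There are at most $(2K)^rK^{2r}$ choices of $J$, $\xi$ and the forest, and $(4K^3e^{-\lambda^2/2})^r=o(1)$. So with probability $1-o(1)$, none of the sets $\{|\psi|>\alpha\}$ contains a forest of $r$ edges. A simple graph without such a forest has at most $r(r-1)/2$ edges.

For $J\subseteq T$, the function $\psi$ is constant on cells. Repeat the argument in the contracted graph, with $\chi_j(*)=1$, taking $*$ as the root of the tree that contains it. The cell $S$ adds at most one more test set. This proves (c).

*Step 2: the estimator.* Fix $A$ satisfying (a)–(c), and let $\theta$ be any distribution. Choose numbers $c_f$ indexed by one of the lists. For a report $(f,b)$ from that list, the variable $2bc_f$ has mean $\operatorname{avg}_fc_f\langle\theta,f\rangle$ and second moment $4\operatorname{avg}_fc_f^2$. We make three choices.

- For a test set $C$, take $c_f=\sum_{e\in C}f(e)$ on the hashes. By (a), the mean is within $1/K$ of $\theta(C)$, and the second moment is at most $8K$.
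- For a constraint $f_0$, take $c_f=|U|+d$ at $f_0$ and 0 elsewhere. The mean is $\langle\theta,f_0\rangle$, and the second moment is $4(|U|+d)\le8K$.
- For a value of $\sigma$, take the corresponding Hadamard column. The mean is the probability of that value, and the second moment is 4.

With probability $1-o(1)$, each list is used by at least $n/4$ of the $n$ reports. There are polynomially many quantities. So median-of-means estimates all of them, with probability $1-o(1)$ uniformly in $\theta$, to within
$$O\big(\sqrt{K\log K/n}\big)+1/K\le\delta/2 .$$
Output any distribution $\theta'$ that agrees with all these estimates to within $\delta/2$. On the event above one exists, namely $\theta$. Then $h=\theta-\theta'$ has $\|h\|_1\le2$. Its test-set masses, its constraint values (1) and the entries of $\sigma h$ are all at most $\delta$ in absolute value.

*Step 3: the error.* For $J$ and $\xi$ as in (c),
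$$\Big|\frac1r\sum_{j\in J}\xi_j(Wh)_j\Big|=\Big|\sum_e\psi(e)h(e)\Big|\le2\alpha+r^2\delta\le3\alpha .$$
Hence $|(Wh)_j|>3\alpha$ holds for fewer than $r$ vertices of $T$ and fewer than $r$ vertices of $U\setminus T$.

Let $v=v(h)$ and $u=u(h)$. The first constraints give $|\Lambda v_j-(Wh)_j|\le\Lambda\delta\le\alpha$. So $\Lambda|v_j|\le3$ at the exceptional vertices, and $\Lambda|v_j|\le4\alpha$ at the others. Since $\|v\|_1\le2$,
$$\Lambda^2\|v\|_2^2\le18r+8\alpha\Lambda=26\lambda^{16}.$$
By (b), $\|Hv\|_2^2/d\le\|v\|_2^2+4\Lambda^{-2}$. The second constraints now give
$$\|u\|_1\le\sqrt d\,\|u\|_2\le\|Hv\|_2/\sqrt d+d\delta\le6\lambda^8/\Lambda .$$
Lemma 3 yields $\rho(\theta,\theta')\le13\lambda^8\eta$ for large $K$. ∎

**Lemma 6 (Simulation).** *Let $N\le\omega^4/\lambda$. Consider the experiment that builds $A$ as in Appendix B and then draws $N$ independent reports through it, from $\phi$ in the null case and from $\phi^*$ in the planted case. A randomized polynomial-time procedure that sees only the graph generates $A$ and the reports to within total variation $o(1)$ of this experiment.*

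If $\phi^*$ is not a distribution, the experiment may be defined arbitrarily. This has probability $o(1)$ by Lemma 4.

*Proof.* Compute $W$ from the graph and draw $H$. It suffices to generate $N$ reports for each of the three lists separately, since each user can then choose among them.

*Constraints and positions.* Draw these reports from $\phi$. For the constraints this is exact, because the forms (1) vanish on $\phi^*-\phi$. For the positions, orthogonality of the Hadamard columns bounds the $\chi^2$ divergence per report by $\|\sigma(\phi^*-\phi)\|_2^2/3\le K^{-3}$. Since $N\le K^2$, the total error is $o(1)$.

*Hashes.* We generate this list together with its reports, using only the edges between $V_1$ and $V_2$. Given $\Omega$, these edges are independent of $W$ and $H$. Put $a=1/(2\omega^2)$, so that $Na^2\le1/(4\lambda)$ and $sa\le1/8$.

Let $Q$ be uniform on $\{\pm1\}^N$, and let $P$ be the law of $N$ independent signs of mean $a$. Let $P'$ be $P$ conditioned on $a\sum_iz_i\le1/2$. By Hoeffding's inequality this condition fails with probability at most $e^{-\lambda/8}$. Where it holds, $P/Q\le e^{1/2}$. Hence $P'\le2Q$ for large $K$, and $P''=2Q-P'$ is a distribution. Both $P'$ and $P''$ are explicit and exchangeable, so they can be sampled in polynomial time with exponentially small error.

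Form an $N\times E$ array of signs. Draw column $e$ from $P'$ if $e$ is an edge of the graph, and from $P''$ otherwise. Given $\Omega$, the columns are independent, with law $P'$ on $S$ and law $(P'+P'')/2=Q$ elsewhere. Replacing $P'$ by $P$ costs at most $se^{-\lambda/8}=o(1)$ in total variation.

After this replacement the rows $z^1,\dots,z^N$ are independent. Each has density $\prod_{e\in S}(1+az_e)$ relative to uniform signs. Its $\chi^2$ divergence from the density
$$1+a\sum_{e\in S}z_e\ \ge\ 1/2\tag{3}$$
is at most
$$2\big((1+a^2)^s-1-sa^2\big)\le2s^2a^4\le a^2,$$
by orthogonality of the monomials. Since $Na^2=o(1)$, the rows are within total variation $o(1)$ of $N$ independent draws from (3).

Choose $N$ distinct uniform positions in the hash list, and independent uniform signs $b_1,\dots,b_N$. Place the function $b_iz^i$ at the $i$-th chosen position, and let the $i$-th report be that position with the sign $b_i$. Fill the other positions with uniform signs.

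In the true experiment, the users pick distinct positions with probability at least $1-N^2/M\ge1-1/K$. Given such positions, the unused functions are uniform and the pairs $(f,b)$ are independent. Each pair has density $1+a\sum_{e\in S}bf(e)$ relative to uniform signs. Equivalently, $b$ is uniform and $bf$ has density (3) independently of $b$. This is the law that we generated. The null case is the case $S=\emptyset$. ∎

**Proof of Theorem 4.** We have $n=K\lambda^{1+276(D+1)}$, $k^\nu\le\lambda$ and $\omega^4/\lambda=K^{2-5c+o(1)}$. Since $c\,(8+552(D+1))<\gamma$, for large $K$,
$$N=\lceil k^\nu n^{2-\gamma}\rceil\le\omega^4/\lambda .$$

Given a graph, generate $A$ and $N$ reports by Lemma 6, and run the assumed algorithm to obtain $\hat\theta$. Accept if
$$\rho(\hat\theta,\phi)>\lambda^{10}\eta/100 .$$
This test takes time polynomial in $K$.

By Lemmas 5 and 6, with probability at least $2/3-o(1)$, the estimate $\hat\theta$ is within $k^\nu R_n(A,\rho)\le13\lambda^9\eta$ of $\phi$ in the null case, and of $\phi^*$ in the planted case. In the null case the test then rejects, for large $K$. In the planted case Lemma 4 gives, outside an event of probability $o(1)$,
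$$\rho(\hat\theta,\phi)\ge\lambda^{10}\eta/50-13\lambda^9\eta,$$
and the test accepts. Its advantage is at least $1/3-o(1)$. ∎
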